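# Linearized Wasserstein Barycenters Need Exponentially Large Dictionaries

Claude

*Autonomous unpublished manuscript*

## Abstract

Barycentric coding represents a probability measure as a weighted average of references from a fixed dictionary. Its linearized form averages optimal transport maps from a base measure. On an interval, two-point references approximate every measure in this way. Werenski, Mallery, Aeron and Murphy (2025) asked for the smallest dictionary that does the same in $\mathbb R^d$. We answer this question for every $d\ge2$ and determine the cost of approximation. We show that (i) accuracy $\varepsilon$ in the 2-Wasserstein distance takes $\exp(\Theta(\varepsilon^{-d}))$ references, the same order as a lookup table that does no averaging, (ii) a dictionary on the target domain has dense linearized barycenters only if it is already dense, so no smallest one exists, and (iii) without linearization, $\tilde O(\varepsilon^{-d})$ two-point references suffice. The linearized and exact models therefore agree on the line but are exponentially far apart in every higher dimension.

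## 1 Introduction

Images, documents and point clouds are often treated as probability measures. A common way to model such data is to fix a dictionary of reference measures and describe each data point by the weights of a Wasserstein barycenter [3, 20, 25]. Barycenters are expensive to compute, so a popular alternative embeds each measure through its optimal transport map from a base measure and averages the maps [17, 24, 26]. Synthesis is then a weighted sum, and finding the weights is a quadratic program.

What can this linearized model represent? In one dimension the answer is encouraging: mixtures of step functions give all monotone maps, so measures on the two endpoints of an interval generate a dense family. Werenski et al. [26] proved this, and showed that the analogous dictionary of vertex-supported measures fails in the plane. They left open the question of the smallest dictionary that succeeds, together with the question of the extreme points of the set of transport maps [26, Question 3].

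The failure of one dictionary leaves many possibilities. A better family might work, or a learned dictionary of moderate size might reach any accuracy needed in practice. Counting parameters does not exclude this, since the convex hull of $m$ maps can contain exponentially many different maps.

We rule out these possibilities. First, for $d\ge2$, the best worst-case error achievable with $m$ references is $\Theta((\log m)^{-1/d})$. Simply returning the nearest reference achieves the same rate. The lower bound allows arbitrary references and holds for targets whose densities are bounded above and below. Next, we show that the extreme transport maps are dense, which identifies all universal dictionaries. Finally, we show that linearization is the cause: exact barycenters need only polynomially many references.

## 2 Background

We fix notation and define the two models, then place our results among earlier work.

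**Problem Setting.** Let $X,\Omega\subset\mathbb R^d$ be convex bodies, meaning compact convex sets with nonempty interior. The *base measure* $\rho$ is a probability measure on $X$ with density bounded above and below by positive constants. The targets are the probability measures $\mathcal P(\Omega)$, with the 2-Wasserstein distance $W_2$. The question in [26] is the case where $X=\Omega$ is a polytope and $\rho$ is uniform.

A *dictionary* is a subset $\Lambda$ of $\mathcal P_2(\mathbb R^d)$, the probability measures with finite second moment. We write $\|\cdot\|$ for the norm of $L^2(\rho;\mathbb R^d)$ and $B_r$ for the closed ball of radius $r$ about the origin. Constants depend only on $d,\rho,\Omega$.

**Exact Barycenters.** A *barycenter* of $\mu_1,\dots,\mu_m$ with probability weights $\lambda$ is a minimizer of $\nu\mapsto\sum_i\lambda_iW_2^2(\nu,\mu_i)$ over $\mathcal P_2(\mathbb R^d)$ [1]. It need not be unique.

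**Linearized Barycenters.** By Brenier's theorem [5], each $\mu\in\mathcal P_2(\mathbb R^d)$ is the image of $\rho$ under an almost everywhere unique map $T_\mu=\nabla\varphi_\mu$ with $\varphi_\mu$ convex on $\operatorname{int}X$. This map is optimal for the quadratic cost. The linearized model is
$$\operatorname{Lin}(\Lambda)=\Big\{\Big(\sum_i\lambda_iT_{\mu_i}\Big)_\#\rho\ :\ \mu_i\in\Lambda,\ \lambda_i\ge0,\ \sum_i\lambda_i=1\Big\}.$$
Sums are finite. Allowing integrals over $\Lambda\subseteq\mathcal P(\Omega)$, as in [26], does not change the closure. We also use the larger model $\operatorname{Lin}^+(\Lambda)$, whose maps are $b+\sum_i\lambda_iT_{\mu_i}$ with any $b\in\mathbb R^d$ and any $\lambda_i\ge0$.

### 2.1 Relation to Prior Work

Our results connect barycentric coding with the geometry of convex functions and with reconstruction from projections.

**Barycentric Coding.** The closest work is [26], described above. Jiang, Chewi and Pooladian [12] use finitely generated cones of transport maps for mean-field variational inference and obtain approximation rates one coordinate at a time. Mallery, Aeron and Murphy [15] study dictionary learning in linearized transport coordinates. *We know of no earlier superpolynomial lower bound on dictionary size. Ours applies to every dictionary and is tight up to the constant in the exponent.*

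**Indecomposability.** Polytopes whose two-dimensional faces are triangles have only trivial Minkowski decompositions [21]. Johansen [13] and Bronshtein [7] showed that extremal convex functions are dense in dimension at least two. In mechanism design, Lahr and Niemeyer [14] use indecomposability to characterize extreme mechanisms for multidimensional screening and to prove density results for them. Theorem 4.5 and Proposition 4.6 are transport counterparts of these results and rely on the same classical triangle argument.

Bakaev, Brunck and Yehudayoff [2] prove that simplices are stably indecomposable by comparing support functions in opposite facet directions. Our local test makes a similar comparison for convex functions that need not be homogeneous. *The new step is to combine many local tests through a volume bound, which turns rigidity into a sharp count.*

**Reconstruction from Projections.** Finitely many projections determine a discrete measure [11, 22], and Delon, Gozlan and Saint-Dizier [10] relate this problem to generalized barycenters. There, the projected measures depend on the target. *Our construction fixes the references in advance and stores the target entirely in the weights.*

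## 3 Framework

We first express the linearized model as a convex hull. We then introduce the linear test behind the lower bound and compare with the one-dimensional case.

### 3.1 The linearized model as a convex hull

Let
$$\mathcal T=\{T_\nu:\nu\in\mathcal P(\Omega)\}=\{\nabla\varphi:\ \varphi\text{ convex on }\operatorname{int}X,\ \nabla\varphi\in\Omega\text{ a.e.}\}.$$
This set is convex. The map $\nu\mapsto T_\nu$ is continuous on $\mathcal P(\Omega)$ [23, Corollary 5.23], and $W_2(\mu,\nu)\le\|T_\mu-T_\nu\|$. It is therefore a homeomorphism onto $\mathcal T$, and $\mathcal T$ is compact. For $\Lambda\subseteq\mathcal P(\Omega)$, it sends $\operatorname{Lin}(\Lambda)$ to the convex hull of $\{T_\mu:\mu\in\Lambda\}$.

### 3.2 A linear test for corners

If a linear functional is positive on a nonnegative combination of potentials, then it is positive on one of them. We want a functional whose positivity forces a specific local shape.

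Let $v_0,\dots,v_d$ be the unit vertices of a regular simplex centered at the origin. Thus $\sum_iv_i=0$ and $\langle v_i,v_j\rangle=-1/d$ for $i\ne j$. For a function $f$ on $B_2$, set
$$A_\pm(f)=\sum_{i=0}^d\big[f(\pm v_i)-f(0)\big],\qquad D(f)=\sum_{p\in\{\pm v_0,\dots,\pm v_d\}}\big[f(2p)-2f(p)+f(0)\big].$$

**Definition 3.1 (Corner tests).** The corner tests are $\ell_\pm=A_\pm-(d-1)A_\mp-(d+1)^3D$.

Both tests are linear and vanish on affine functions. Replacing $f(x)$ by $f(-x)$ exchanges them.

**Lemma 3.2 (Properties of the corner tests).** *Let $d\ge2$, let $c_d=2/(d(d+1)^2)$, and let $f$ be convex on a neighborhood of $B_2$.*

1. *For $s(x)=\max_i\langle v_i,x\rangle$, we have $\ell_+(s)=1+1/d$.*
2. *We have $\ell_+(f)+\ell_-(f)\le0$.*
3. *If $a=\max\{\ell_+(f),\ell_-(f)\}>0$, then $\partial f(B_1)$ contains an open ball of radius $c_da$.*

So a potential can pass at most one of the two tests at a given location, and passing uses up volume in its gradient image. A single reference has only a limited amount of this volume to spend.

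### 3.3 The one-dimensional case

**Definition 3.3 (Dictionary size).** Let $m(\varepsilon)$ be the least size of a dictionary $\Lambda\subset\mathcal P_2(\mathbb R^d)$ such that every $\nu\in\mathcal P(\Omega)$ is within $W_2$-distance $\varepsilon$ of a member of $\operatorname{Lin}(\Lambda)$.

As a baseline, the two-point dictionary of [26] has optimal order on the line.

**Proposition 3.4 (Dictionary size on an interval).** *For $d=1$ and $\Omega=[0,1]$, we have $\frac1{16}\varepsilon^{-2}\le m(\varepsilon)\le\lceil\varepsilon^{-2}\rceil+1$.*

## 4 Theoretical Results

**Questions.** For $d\ge2$, we ask:

1. How many references does the linearized model need to reach a given accuracy?
2. Which dictionaries reach every accuracy?
3. How do the answers change for exact barycenters?

We take these in order. All proofs are in Appendix A.

### 4.1 Dictionary Size

**Theorem 4.1 (Sharp dictionary size).** *Let $d\ge2$. There are $c,C,\varepsilon_0>0$ such that, for $0<\varepsilon\le\varepsilon_0$,*
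$$\exp(c\varepsilon^{-d})\le m(\varepsilon)\le\exp(C\varepsilon^{-d}).$$
*More precisely:*

1. *There is a finite family $(\nu_\sigma)$ in $\mathcal P(\Omega)$ with the following property. For every $\Lambda\subset\mathcal P_2(\mathbb R^d)$ of size $m$, the fraction of indices $\sigma$ for which $\nu_\sigma$ is within $\varepsilon$ of a member of $\operatorname{Lin}^+(\Lambda)$ is at most $m\exp(-c\varepsilon^{-d})$.*
2. *The set $\mathcal T$ contains an $\varepsilon$-net for $\|\cdot\|$ of size at most $\exp(C\varepsilon^{-d})$.*

The upper bound puts all its weight on one reference. Averaging therefore improves the optimal worst-case error by at most a constant factor. Since $W_2(\mu,\nu)\le\|T_\mu-T_\nu\|$, both bounds also hold when error is measured between maps.

The hard targets are images of $\rho$ under smooth maps that are bi-Lipschitz uniformly in $\varepsilon$. Each potential has order $\varepsilon^{-d}$ smoothed corners, and $\sigma$ lists their orientations. We show that approximating $\nu_\sigma$ requires a single reference that correlates with the whole pattern $\sigma$. Since the family is chosen before the dictionary, learning the dictionary from data does not avoid the bound.

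The argument also applies to convex regression models that enforce convexity through nonnegative coefficients on fixed features.

**Corollary 4.2 (Cones of convex functions).** *Let $d\ge2$, and let $f_1,\dots,f_m$ be convex on $B_1$. Suppose every 1-Lipschitz convex function on $B_1$ is uniformly within $\varepsilon$ of an affine function plus a nonnegative combination of the $f_i$. If $\varepsilon$ is below a constant depending only on $d$, then $m\ge\exp(c\varepsilon^{-d/2})$.*

This matches the size of a uniform $\varepsilon$-net of these functions, taken modulo constants [6].

### 4.2 Universal Dictionaries

We now turn to the question of [26], in which the references are supported on $\Omega$.

**Definition 4.3 (Universal dictionary).** A dictionary $\Lambda\subseteq\mathcal P(\Omega)$ is universal if $\operatorname{Lin}(\Lambda)$ is dense in $\mathcal P(\Omega)$.

Any dense dictionary is universal. The natural candidates for a smaller one are the maps that cannot be obtained by averaging.

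**Definition 4.4 (Extreme map).** A map $T\in\mathcal T$ is extreme if it is not the midpoint of two distinct members of $\mathcal T$.

**Theorem 4.5 (Universal dictionaries are dense).** *Let $d\ge2$.*

1. *A dictionary $\Lambda\subseteq\mathcal P(\Omega)$ is universal if and only if it is dense in $\mathcal P(\Omega)$.*
2. *The only closed universal dictionary is $\mathcal P(\Omega)$, and no universal dictionary is minimal under inclusion.*
3. *The extreme maps form a dense $G_\delta$ subset of $\mathcal T$.*

For example, the measures with at most $k$ atoms are not universal for any $k$. Neither are the measures supported on the boundary of $\Omega$.

For finitely supported targets, extremality has an exact test. If $\nu$ has finite support $Y$, then $\varphi_\nu$ is a maximum of affine functions with slopes in $Y$. It divides $X$ into closed convex *cells* $V_y$, with $T_\nu=y$ almost everywhere on $V_y$. Write $y\sim y'$ if $V_y\cap V_{y'}\cap\operatorname{int}X$ has dimension $d-1$.

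**Proposition 4.6 (Finitely supported extreme maps).** *The map $T_\nu$ is extreme if and only if the only family $(z_y)_{y\in Y}$ of vectors satisfying*
$$y\pm z_y\in\Omega\quad(y\in Y),\qquad z_y-z_{y'}\in\mathbb R\,(y-y')\quad(y\sim y')$$
*is the zero family.*

When $\Omega$ is a polytope, this is a rank computation. Up to rescaling, the first condition says that $z_y$ is parallel to the smallest face containing $y$.

### 4.3 Barycenters without Linearization

For exact barycenters, two-point references work in every dimension.

**Theorem 4.7 (Small dictionaries for exact barycenters).** *Let $d\ge2$ and $0<\varepsilon\le1/2$.*

1. *There is a dictionary of measures with at most two atoms, supported in a ball independent of $\varepsilon$, such that every $\nu\in\mathcal P(\Omega)$ is within $\varepsilon$ of the unique barycenter for some weights. Its size is $O(\varepsilon^{-d})$ for $d\ge3$ and $O(\varepsilon^{-2}\log(1/\varepsilon))$ for $d=2$. All weights used have one common denominator of size $O(\varepsilon^{-2d})$.*
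2. *If $\Omega=[-1,1]^d$, then the measures that are unique barycenters of finitely many vertex-supported measures are dense in $\mathcal P(\Omega)$.*

The references in part 1 may lie outside $\Omega$. Theorem 4.1 permits this too, so the two results give an exponential separation under the same rules. Part 2 exhibits a closed, finite-dimensional dictionary inside $\mathcal P(\Omega)$ that succeeds for exact barycenters, while Theorem 4.5 shows that it fails after linearization.

Part 1 is optimal up to logarithmic factors among schemes with unique barycenters and a common denominator $q=\operatorname{poly}(1/\varepsilon)$. Such a scheme with $m$ references produces at most $(q+1)^m$ measures. Applying Theorem 4.1 to these measures gives $m\ge c\varepsilon^{-d}/\log(q+1)$.

## 5 Conclusion

We determined the representational capacity of linearized Wasserstein barycenters in every dimension. For $d\ge2$, a universal dictionary must be dense, and accuracy $\varepsilon$ costs $\exp(\Theta(\varepsilon^{-d}))$ references. Exact barycenters reach the same accuracy with $\tilde O(\varepsilon^{-d})$ references. The computational savings of linearization thus come with an exponential worst-case cost in dictionary size.

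---

Appendix A proves the results in the order they were stated. Appendix B describes their scope.

## A Deferred Proofs

### A.1 Proof of Lemma 3.2 (properties of the corner tests)

We have $s(v_i)=1$ and $s(-v_i)=1/d$, and $D(s)=0$ by homogeneity. Hence $\ell_+(s)=(d+1)(1-\frac{d-1}d)=1+1/d$, which is part 1.

For convex $f$, Jensen's inequality gives $A_\pm(f)\ge0$ and $D(f)\ge0$. Part 2 follows from
$$\ell_++\ell_-=-(d-2)(A_++A_-)-2(d+1)^3D.$$

For part 3, we may assume by reflection that $a=\ell_+(f)$. We omit the argument $f$ from $A_\pm$ and $D$. Write $H_P(x)=\max_{y\in P}\langle x,y\rangle$ for the support function of a set $P$. We use Minkowski's centroid inequality [4]: a $k$-dimensional compact convex set $P$ with centroid at the origin satisfies $-P\subseteq kP$.

**A polytope of subgradients.** Choose $y_i\in\partial f(v_i)$ and let $P=\operatorname{conv}\{y_0,\dots,y_d\}$. Convexity gives
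$$f(v_i)-f(0)\le\langle y_i,v_i\rangle\le f(2v_i)-f(v_i).$$
For $x\in B_2$, it follows that
$$f(x)\ge f(v_i)+\langle y_i,x-v_i\rangle\ge\langle y_i,x\rangle+2f(v_i)-f(2v_i)\ge\langle y_i,x\rangle+f(0)-D.$$
Therefore
$$A_+\le\sum_iH_P(v_i),\qquad H_P(x)\le f(x)-f(0)+D\quad(x\in B_2).\tag{1}$$

**Bounding its width.** Let $w$ be the minimum width of $P$. Project $P$ orthogonally onto the middle hyperplane of a slab of width $w$ containing it, and call the result $P'$. On unit vectors, $|H_P-H_{P'}|\le w/2$.

Since $\dim P'\le d-1$, the centroid inequality gives
$$\sum_iH_{P'}(v_i)\le(d-1)\sum_iH_{P'}(-v_i).$$
Here we may move the centroid to the origin because $\sum_iv_i=0$ makes both sides translation invariant. Combining with (1),
$$A_+\le(d-1)A_-+(d^2-1)D+\tfrac12d(d+1)w.$$
Since $d^2-1+1/c_d\le(d+1)^3$, this implies
$$\frac w{d+1}-D\ge c_d\big[A_+-(d-1)A_--(d^2-1+1/c_d)D\big]\ge c_da.\tag{2}$$

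**Finding the ball.** Let $z$ be the centroid of $P$, and let $|x|=1$. We have $H_{P-z}(x)+H_{P-z}(-x)\ge w$ and $H_{P-z}(-x)\le dH_{P-z}(x)$. Thus $H_{P-z}(x)\ge w/(d+1)$. By (1) and (2),
$$f(x)-f(0)\ge\langle z,x\rangle+c_da.$$
If $|y-z|<c_da$, then $f-\langle y,\cdot\rangle$ is strictly larger on the unit sphere than at the origin. Its minimum over $B_1$ is attained at an interior point, where $y$ is a subgradient of $f$. ∎

### A.2 Proof of Proposition 3.4 (dictionary size on an interval)

On the line, $W_2$ is the $L^2(0,1)$ distance between quantile functions, and linearized barycenters average quantile functions.

For the upper bound, take the references with quantile functions $\mathbf 1\{t>j/n\}$ for $0\le j\le n$. Their convex hull contains every nondecreasing $[0,1]$-valued function that is constant on each of the $n$ grid intervals. The oscillations of a target quantile function over these intervals sum to at most one, so the squared error is at most $1/n$. Take $n=\lceil\varepsilon^{-2}\rceil$.

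For the lower bound, the quantile functions of $m$ references span a space $V$ of dimension at most $m$. Among any $2m$ orthonormal functions, one has squared distance at least $1/2$ from $V$. Hence the indicator of one of $2m$ equal subintervals has distance at least $1/(2\sqrt m)$ from $V$. This indicator is a difference of two step functions, each the quantile function of a target. One of them has distance at least $1/(4\sqrt m)$ from $V$. ∎

### A.3 Proof of Theorem 4.1 (sharp dictionary size)

We first record a stability estimate for regular maps. It is known [16], and we include its short proof.

**Lemma A.1 (Stability at a regular map).** *Let $\varphi$ be smooth on $\mathbb R^d$, with $\tau I\preceq\nabla^2\varphi\preceq\beta I$ for some $\tau>0$. For every $\nu\in\mathcal P_2(\mathbb R^d)$,*
$$\|T_\nu-\nabla\varphi\|\le\sqrt{\beta/\tau}\;W_2(\nu,(\nabla\varphi)_\#\rho).$$

*Proof.* The Hessian of the conjugate $\varphi^*$ lies between $I/\beta$ and $I/\tau$. Therefore $G(x,y)=\varphi(x)+\varphi^*(y)-\langle x,y\rangle$ satisfies
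$$\frac{|y-\nabla\varphi(x)|^2}{2\beta}\le G(x,y)\le\frac{|y-\nabla\varphi(x)|^2}{2\tau}.$$
Among couplings $(Z,Y)$ of $\rho$ and $\nu$, the choice $Y=T_\nu(Z)$ minimizes $\mathbb E\,G(Z,Y)$, because $G$ differs from $|x-y|^2/2$ by a function of $x$ plus a function of $y$. Compare this with a coupling in which $(\nabla\varphi(Z),Y)$ is optimal between $(\nabla\varphi)_\#\rho$ and $\nu$. ∎

We now prove part 1 of the theorem, which implies the lower bound on $m(\varepsilon)$.

**Normalization.** Translating and dilating the base measure does not change $\operatorname{Lin}^+(\Lambda)$. Translating and dilating $\Omega$ together with $\Lambda$ multiplies all errors by a constant. We may therefore assume
$$B_4\subset\operatorname{int}X,\qquad X\subseteq\Omega.$$

**A smooth corner.** Fix a smooth, even probability density $\kappa$ supported in $B_1$, and let $\kappa_t(x)=t^{-d}\kappa(x/t)$. Put $q(x)=|x|^2/2$ and $g_0=\max\{q,s+5\}$. Since $0\le s(x)\le|x|$, the convex function $g_0$ equals $s+5$ on $B_3$ and equals $q$ outside $B_5$. For $0<\tau<1$, define
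$$g=(1-\tau)\Big(g_0*\kappa_\tau-\int q\kappa_\tau\Big)+\tau q.$$
This function is smooth and equals $q$ outside $B_6$. As $\tau\to0$, we have $g*\kappa_\tau\to s+5$ uniformly on $B_2$. By Lemma 3.2(1), we can fix $\tau$, and then $\beta$, depending only on $d$, such that
$$\ell_+(g*\kappa_\tau)\ge1,\qquad\tau I\preceq\nabla^2g\preceq\beta I.\tag{3}$$

**The targets.** Let $0<h\le1/14$. Choose a maximal set $x_1,\dots,x_N\in B_1$ with pairwise distances at least $14h$. The balls of radius $14h$ about these points cover $B_1$, so $N\ge(14h)^{-d}$. For $\sigma\in\{\pm1\}^N$, set
$$\varphi_\sigma(x)=q(x)+h^2\sum_{j=1}^N(g-q)\Big(\sigma_j\frac{x-x_j}h\Big),\qquad\nu_\sigma=(\nabla\varphi_\sigma)_\#\rho.$$
The summands have disjoint supports inside $B_{3/2}$. On $B(x_j,7h)$, the function $\varphi_\sigma$ equals $h^2g(\sigma_j(x-x_j)/h)$ plus an affine function. Hence $\tau I\preceq\nabla^2\varphi_\sigma\preceq\beta I$ everywhere.

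It follows that $\nabla\varphi_\sigma$ is a bijection of $\mathbb R^d$. It is the identity outside $B_{3/2}$, so it preserves every set containing $B_{3/2}$. In particular, $\nu_\sigma\in\mathcal P(\Omega)$.

**A test for each target.** For a Lipschitz function $u$ on $B_4$, define
$$u_j(x)=h^{-2}u(x_j+hx),\qquad L_{j,\pm}(u)=\ell_\pm(u_j*\kappa_\tau),$$
$$M(u)=\frac1{|B_4|}\int_{B_4}\langle x,\nabla u(x)\rangle\,dx,\qquad F_\sigma(u)=\frac1N\sum_{j=1}^NL_{j,\sigma_j}(u)-\frac1{32}M(u).$$
These functionals are linear and vanish on affine functions. They apply to every convex function on $\operatorname{int}X$, since such a function is Lipschitz on $B_4$.

By (3), $L_{j,\sigma_j}(\varphi_\sigma)\ge1$ for all $j$. Since $\nabla\varphi_\sigma$ preserves $B_4$, we also have $M(\varphi_\sigma)\le16$. Thus
$$F_\sigma(\varphi_\sigma)\ge\tfrac12.\tag{4}$$

**Continuity of the tests.** Each $\ell_\pm$ is a fixed finite combination of differences of values on $B_2$. By Cauchy–Schwarz,
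$$|L_{j,\pm}(u)|^2\le C\sup_{B_2}|(\nabla u_j)*\kappa_\tau|^2\le C'\int_{B_3}|\nabla u_j|^2=C'h^{-2-d}\int_{B(x_j,3h)}|\nabla u|^2.$$
These balls are disjoint, $N\ge(14h)^{-d}$, and the density of $\rho$ is bounded below. Also $|M(u)|\le C\|\nabla u\|$. A second application of Cauchy–Schwarz gives a constant $C_0$ with
$$|F_\sigma(u)|\le C_0h^{-1}\|\nabla u\|.\tag{5}$$

**One potential passes few tests.** We claim that there is $c_0>0$, depending only on $d$, such that for every convex $\varphi$ on $\operatorname{int}X$ and uniformly random $\sigma$,
$$\Pr_\sigma\big(F_\sigma(\varphi)>0\big)\le e^{-c_0N}.\tag{6}$$

Subtract a supporting affine function at the origin, so that $\varphi\ge\varphi(0)=0$, and write $M=M(\varphi)$. Convexity gives $\langle x,\nabla\varphi(x)\rangle\ge\varphi(x)$. So $M\ge0$, and the average of $\varphi$ over $B_4$ is at most $M$.

For $x\in B_3$, the value $\varphi(x)$ is at most the average of $\varphi$ over $B(x,1)$, which is at most $4^dM$. Consequently, all subgradients of $\varphi$ on $B_2$ have norm at most $4^dM$. The smooth convex function $\bar\varphi=\varphi*\kappa_{\tau h}$ therefore satisfies
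$$|\nabla\bar\varphi|\le4^dM\quad\text{on every }B(x_j,h).$$

Put $a_j=\max\{L_{j,+}(\varphi),L_{j,-}(\varphi),0\}$. Note that $(\varphi_j*\kappa_\tau)(x)=h^{-2}\bar\varphi(x_j+hx)$. By Lemma 3.2(3), the set $\nabla\bar\varphi(B(x_j,h))$ contains an open ball of radius $c_dha_j$.

These sets overlap only in Lebesgue null sets. Indeed, a vector that is the gradient of $\bar\varphi$ at two distinct points of $B_2$ is a point of nondifferentiability of the finite convex function $y\mapsto\max_{x\in B_2}(\langle x,y\rangle-\bar\varphi(x))$. Comparing volumes gives
$$\sum_j(c_dha_j)^d\le(4^dM)^d.$$
Since $d\ge2$ and $N\ge(14h)^{-d}$, the power mean inequality yields
$$\Big(\frac1N\sum_ja_j^2\Big)^{1/2}\le\Big(\frac1N\sum_ja_j^d\Big)^{1/d}\le C_1M,\qquad C_1=\frac{14\cdot4^d}{c_d}.\tag{7}$$

Let $\omega_j\in\{\pm1\}$ index the larger of $L_{j,\pm}(\varphi)$. For either value of $\sigma_j$,
$$L_{j,\sigma_j}(\varphi)\le\sigma_j\omega_ja_j.$$
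If $a_j=0$, this holds because both tests are nonpositive. Otherwise one test equals $a_j$, and Lemma 3.2(2) bounds the other by $-a_j$.

If all $a_j$ vanish, then $F_\sigma(\varphi)\le0$ for every $\sigma$. If not, then $M>0$ by (7), and Hoeffding's inequality gives
$$\Pr_\sigma(F_\sigma(\varphi)>0)\le\Pr_\sigma\Big(\sum_j\sigma_j\omega_ja_j>\frac{NM}{32}\Big)\le\exp\Big(-\frac{N^2M^2}{2048\sum_ja_j^2}\Big)\le\exp\Big(-\frac N{2048C_1^2}\Big).$$
This proves (6).

**Completing the lower bound.** Set $h=4C_0\sqrt{\beta/\tau}\,\varepsilon$, which is at most $1/14$ for small $\varepsilon$. Let $\Lambda=\{\mu_1,\dots,\mu_m\}$, and suppose $\nu\in\operatorname{Lin}^+(\Lambda)$ satisfies $W_2(\nu,\nu_\sigma)\le\varepsilon$. Then $\nu=(\nabla\varphi)_\#\rho$ for a convex function
$$\varphi=\langle b,\cdot\rangle+\sum_i\lambda_i\varphi_{\mu_i},\qquad\lambda_i\ge0,$$
so $T_\nu=\nabla\varphi$. Lemma A.1, (4) and (5) give
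$$\sum_i\lambda_iF_\sigma(\varphi_{\mu_i})=F_\sigma(\varphi)\ge\frac12-C_0h^{-1}\sqrt{\beta/\tau}\,\varepsilon=\frac14.$$
Thus $F_\sigma(\varphi_{\mu_i})>0$ for some $i$. By (6) and a union bound, this happens for at most a fraction $me^{-c_0N}\le m\exp(-c\varepsilon^{-d})$ of the indices $\sigma$. This proves part 1.

**The upper bound.** Let $\Omega\subseteq B_R$, and fix a cube $K\supseteq X$. Every potential of a map in $\mathcal T$ extends to an $R$-Lipschitz convex function on $\mathbb R^d$, namely the supremum of its tangent planes. Normalize these functions to vanish at a fixed point.

Bronshtein's theorem [6] states that a uniformly bounded, uniformly Lipschitz family of convex functions on a cube has a uniform $t$-net of size $\exp(O(t^{-d/2}))$. At the cost of a factor two in $t$, the net can be chosen inside the family.

We pass to gradients by a standard inequality [8]. Let $u$ be the difference of two such potentials. Along any axis-parallel chord of $K$, we have $|u'|\le2R$, and $u'$ has total variation at most $4R$. Integration by parts gives $\int|u'|^2\le8R\sup_K|u|$. Integrate over chords, sum over coordinates, and use the upper bound on the density of $\rho$. This yields $\|\nabla u\|^2\le C\sup_K|u|$. Taking $t=\varepsilon^2/C$ proves part 2. The corresponding measures form a dictionary of the required size. ∎

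### A.4 Proof of Corollary 4.2 (cones of convex functions)

Rescale the problem to 5-Lipschitz functions on $X=B_5$, which changes $\varepsilon$ by a constant factor. This class contains every $\varphi_\sigma$ from Appendix A.3.

By the divergence theorem, $|M(u)|\le2d\sup_{B_4}|u|$. Directly from the definition, $|L_{j,\pm}(u)|\le Ch^{-2}\sup_{B_4}|u|$. Take $h$ to be a sufficiently large constant times $\sqrt\varepsilon$. By (4), $F_\sigma$ is then positive on the approximation of $\varphi_\sigma$, and hence on some $f_i$. As this holds for every $\sigma$, inequality (6) gives $m\ge e^{c_0N}\ge\exp(c\varepsilon^{-d/2})$. ∎

### A.5 Proof of Theorem 4.5 (universal dictionaries are dense)

We show that mixtures preserve cells, and then approximate any map by one whose cells are rigid. Translate so that $0\in\operatorname{int}\Omega$, and let $\Omega\subseteq B_R$.

**Lemma A.2 (Mixtures preserve cells).** *Let $T\in\mathcal T$ take finitely many values, with cells $V_y$.*

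1. *If $T=\int S\,d\pi(S)$ for a probability measure $\pi$ on $\mathcal T$, then $\pi$-almost every $S$ is almost everywhere constant on each cell.*
2. *If $S\in\mathcal T$ equals $z_y$ on each $V_y$, then $z_y-z_{y'}\in\mathbb R(y-y')$ whenever $y\sim y'$.*

*Proof.* The continuous linear functional
$$S\mapsto\iint_{V_y\times V_y}\langle S(x)-S(x'),x-x'\rangle\,d\rho(x)\,d\rho(x')$$
has a nonnegative integrand for $S\in\mathcal T$ and vanishes at $T$. For $\pi$-almost every $S=\nabla u$, the integrand therefore vanishes almost everywhere. When it vanishes at two points of differentiability, the tangent plane of $u$ at one point touches $u$ at the other, so the gradients agree. This proves part 1.

For part 2, the potential of $S$ is affine on both cells. The two affine functions agree on the common wall, which has dimension $d-1$ and normal $y-y'$. ∎

**Lemma A.3 (Rigid approximation).** *Let $d\ge2$, $0<\eta<1/2$ and $\delta>0$. Suppose $T_0\in\mathcal T$ takes values in $(1-2\eta)\Omega$. There are a finite-valued $T\in\mathcal T$ and a set $Y_0$ of atoms of $T_\#\rho$ such that:*

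1. *$\|T-T_0\|\le\delta$ and $\rho(T\notin Y_0)\le\delta$.*
2. *$\operatorname{conv}Y_0\supseteq(1-\eta)\Omega$.*
3. *Every $S\in\mathcal T$ that is constant on the cells of $T$ equals $tT+b$ on $\{T\in Y_0\}$, for some $t\in\mathbb R$ and $b\in\mathbb R^d$.*

*Proof.* We use the following convergence theorem [19, Theorem 24.5]. If finite convex functions $f_n$ converge pointwise to a finite $f$ on an open convex set, and $x_n\to x$ in that set, then $\partial f_n(x_n)$ eventually lies in any given neighborhood of $\partial f(x)$.

**Construction.** Write $T_0=\nabla\varphi_0$. Choose a convex body $X'\subset\operatorname{int}X$ with $\rho(X\setminus X')<\min\{\delta,\delta^2/(4R^2)\}$, and put
$$\psi(y)=\max_{x\in X'}\big(\langle x,y\rangle-\varphi_0(x)\big).$$
This function is convex and Lipschitz on $\mathbb R^d$, and all its subgradients lie in $X'$.

Let $Y_n\subset\Omega$ be a finite $1/n$-net of $\Omega$. Choose generic numbers $\xi_y\in[0,1/n]$, so that no $d+2$ of the points $(y,\psi(y)+\xi_y)$, $y\in Y_n$, lie on the graph of an affine function. For large $n$, the lower convex hull of these points is the graph of a convex function $\psi_n$ whose affine pieces triangulate $\operatorname{conv}Y_n$. Define
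$$\varphi_n(x)=\max_{y\in Y_n}\big(\langle x,y\rangle-\psi(y)-\xi_y\big).$$
Then $\nabla\varphi_n\in\mathcal T$, and almost everywhere its value is a vertex of the triangulation.

**Convergence.** On $X'$ we have $\varphi_n\le\varphi_0$. At each $x\in X'$, the function $\varphi_0$ has a subgradient $y\in\Omega$, and $\varphi_0(x)=\langle x,y\rangle-\psi(y)$. Replacing $y$ by a nearby net point gives $\varphi_n(x)\ge\varphi_0(x)-O(1/n)$. Hence $\nabla\varphi_n\to T_0$ almost everywhere on $X'$.

Next, suppose $B(y,2/n)\subseteq\Omega$. For each unit vector $\theta$, a net point $y'$ within $1/n$ of $y+2\theta/n$ satisfies $\langle\theta,y'-y\rangle>0$. By separation, $y$ lies in the convex hull of the net points within distance $3/n$ of it. Thus $\psi(y)\le\psi_n(y)\le\psi(y)+O(1/n)$, and $\psi_n\to\psi$ uniformly on compact subsets of $\operatorname{int}\Omega$. By the convergence theorem and compactness, for large $n$,
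$$\partial\psi_n\big((1-\eta)\Omega\big)\subset\operatorname{int}X.\tag{8}$$

Let $U=(1-\eta)\operatorname{int}\Omega$. This open set contains the values of $T_0$. Fix $n$ so large that (8) holds, $U\subseteq\operatorname{conv}Y_n$, and $T=\nabla\varphi_n$ satisfies $\|T-T_0\|\le\delta$ and $\rho(T\notin U)\le\delta$.

Call a $d$-simplex of the triangulation *inner* if it meets $U$, and let $Y_0$ be the set of vertices of inner simplices. The inner simplices cover $U$, and every vertex in $U$ belongs to $Y_0$. This proves parts 1 and 2.

**Rigidity.** Let $\Delta$ be inner, and let $x_\Delta$ be the slope of $\psi_n$ on $\Delta$. By (8), $x_\Delta\in\operatorname{int}X$. The maximizers defining $\varphi_n(x_\Delta)$ are exactly the vertices of $\Delta$. So, near $x_\Delta$,
$$\varphi_n(x)=\varphi_n(x_\Delta)+H_\Delta(x-x_\Delta).$$
The cells there form the normal fan of a simplex. In particular, every vertex of $\Delta$ is an atom of $T_\#\rho$, and $y\sim y'$ for any two of its vertices.

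Let $S$ equal $z_y$ on $V_y$. By Lemma A.2(2), each edge of $\Delta$ has a scalar $t_{yy'}$ with $z_y-z_{y'}=t_{yy'}(y-y')$. Summing around a triangle gives
$$t_{yy'}(y-y')+t_{y'y''}(y'-y'')+t_{y''y}(y''-y)=0.$$
The three vertices are affinely independent, so the three scalars are equal. Hence all edges of $\Delta$ have the same scalar.

Since $d\ge2$, simplices that share a facet share an edge. Any two inner simplices are joined by a chain of inner simplices sharing facets: follow a generic segment in the convex open set $U$, avoiding faces of dimension at most $d-2$. One scalar $t$ therefore serves all inner simplices, and $z_y-ty$ is constant on $Y_0$. ∎

*Proof of Theorem 4.5.* We claim that a closed set $\mathcal K\subseteq\mathcal T$ whose closed convex hull is $\mathcal T$ must equal $\mathcal T$.

Fix $T_1\in\mathcal T$, and apply Lemma A.3 to $T_0=(1-2\eta)T_1$. Since $\mathcal K$ is compact, the resulting map can be written as $T=\int S\,d\pi(S)$ for a probability measure $\pi$ on $\mathcal K$ [18, Proposition 1.2]. By Lemmas A.2 and A.3, $\pi$-almost every $S$ equals $t(S)T+b(S)$ on $\{T\in Y_0\}$. Comparing averages over two distinct cells with values in $Y_0$ shows that $\int t(S)\,d\pi(S)=1$. We can therefore choose $S\in\mathcal K$ of this form with $t\ge1$.

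The values of $S$ lie in $\Omega$, so $tY_0+b\subseteq\Omega$. By Lemma A.3(2), for every unit vector $\theta$,
$$t(1-\eta)H_\Omega(\theta)+\langle b,\theta\rangle\le H_\Omega(\theta).$$
Adding the inequalities for $\theta$ and $-\theta$ gives $t\le1/(1-\eta)\le1+2\eta$. Using $t\ge1$ and $0\le H_\Omega(\theta)\le R$ gives $|b|\le\eta R$. Hence $|S-T|\le3\eta R$ on $\{T\in Y_0\}$, while $|S-T|\le2R$ elsewhere. Altogether,
$$\|S-T_1\|\le3\eta R+2R\sqrt\delta+\delta+2\eta R.$$
Letting $\eta,\delta\to0$ proves the claim.

Taking $\mathcal K$ to be the closure of $\{T_\mu:\mu\in\Lambda\}$ shows that a universal dictionary is dense. The converse holds because $\Lambda\subseteq\operatorname{Lin}(\Lambda)$. This proves part 1. Part 2 follows because $\mathcal P(\Omega)$ has no isolated points, so a dense set remains dense after one point is removed.

Finally, take $\mathcal K$ to be the closure of the extreme maps. The Krein–Milman theorem and the claim show that they are dense. The extreme points of a metrizable compact convex set form a $G_\delta$ [18, Proposition 1.3], which gives part 3. ∎

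### A.6 Proof of Proposition 4.6 (finitely supported extreme maps)

Suppose $T_\nu=(S+S')/2$ with distinct $S,S'\in\mathcal T$. By Lemma A.2, $S-T_\nu$ is constant on each cell, and its values form a nonzero solution $(z_y)$.

Conversely, take a nonzero solution and write $z_y-z_{y'}=t_{yy'}(y-y')$ for $y\sim y'$. Let $Z$ equal $z_y$ on $V_y$. For $0<\delta\le1$, the fields $T_\nu\pm\delta Z$ take values in $\Omega$. Their distributional derivatives in $\operatorname{int}X$ are carried by the walls between cells. On the wall between $V_y$ and $V_{y'}$, the density with respect to surface measure is
$$(1\pm\delta t_{yy'})\frac{(y-y')(y-y')^{\mathsf T}}{|y-y'|}.$$
For small $\delta$, these matrices are symmetric and positive semidefinite. Since $\operatorname{int}X$ is convex, both fields are then gradients of convex functions. They are distinct members of $\mathcal T$ with midpoint $T_\nu$. ∎

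### A.7 Proof of Theorem 4.7 (small dictionaries for exact barycenters)

We use a form of the duality certificate of Agueh and Carlier [1].

**Lemma A.4 (Barycenter certificate).** *Let $f_1,\dots,f_J$ be Lipschitz convex functions on $\mathbb R^d$. Suppose $|x|^2/2-\frac1J\sum_if_i(x)$ attains its minimum exactly on a set $E$, and each $f_i$ is differentiable at every point of $E$. Let $\nu$ be finitely supported in $E$, and put $\mu_i=(\nabla f_i)_\#\nu$. Then $\nu$ is a barycenter of the $\mu_i$ with equal weights. Every such barycenter $\nu'$ is supported in $E$ and satisfies $(\nabla f_i)_\#\nu'=\mu_i$ for all $i$.*

*Proof.* For any $\nu'\in\mathcal P_2(\mathbb R^d)$, the Fenchel–Young inequality gives
$$\tfrac12W_2^2(\nu',\mu_i)\ge\int\big(\tfrac12|x|^2-f_i\big)\,d\nu'+\int\big(\tfrac12|y|^2-f_i^*\big)\,d\mu_i.$$
Equality holds exactly when some coupling is concentrated on $\{y\in\partial f_i(x)\}$. The last integral is finite and independent of $\nu'$. After averaging over $i$, the right side is minimized exactly by the measures supported in $E$. The measure $\nu$ attains this minimum with equality for every $i$, so every barycenter must do the same. ∎

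**Tangent lines to a parabola.** For $L>0$ and an integer $Q\ge1$, let $t_j=-L+2Lj/Q$ for $0\le j\le Q$, and let $r_j=(t_{j-1}+t_j)/2$ for $1\le j\le Q$. Comparing slopes shows that
$$e(t):=\frac LQ\sum_{j=1}^Q|t-r_j|=\frac{t^2}2-\frac12\min_j(t-t_j)^2+\text{const}.\tag{9}$$
So $t^2/2-e(t)$ is minimized exactly at $t_0,\dots,t_Q$.

**Reducing to a grid.** Let $\Omega\subseteq[-R,R]^d$ with $R$ an integer. We use the greedy quantization of [9]. For $i=n,n-1,\dots,1$, the unassigned part of the target has mass $i/n$. Divide the cube into $\lfloor i^{1/d}\rfloor^d\le i$ equal subcubes. One contains unassigned mass at least $1/n$, and we move exactly $1/n$ of that mass to its center.

The total squared cost is $O(n^{-1}\sum_{i\le n}i^{-2/d})$. This is at most $\varepsilon^2/4$ for some $n=O(\varepsilon^{-d})$ when $d\ge3$, and for some $n=O(\varepsilon^{-2}\log(1/\varepsilon))$ when $d=2$.

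Now round the atoms to the grid $\Gamma=k^{-1}\mathbb Z^d\cap[-R,R]^d$, where $k=\lceil2\sqrt d/\varepsilon\rceil$. This moves each atom by at most $\varepsilon/2$. It remains to represent exactly every measure $\nu$ on $\Gamma$ whose masses are multiples of $1/n$.

**The dictionary.** Put $a=5dRk$ and $w=(1,a,\dots,a^{d-1})$, and let $O=I-2ww^{\mathsf T}/|w|^2$. Let $\mathcal U$ be the list of $2d$ unit vectors $e_1,\dots,e_d,Oe_1,\dots,Oe_d$. Since $O$ is orthogonal, $\sum_{u\in\mathcal U}\langle u,x\rangle^2=2|x|^2$.

Projection onto $Oe_1$ is injective on $\Gamma$. To see this, let $z/k$ be a difference of grid points with $\langle Oe_1,z\rangle=0$. Then $z$ is an integer vector, $2|z|<a\le|w|$, and $z_1=2\langle w,z\rangle/|w|^2$. The right side has absolute value less than one, so $z_1=0$ and $\langle w,z\rangle=0$. The first nonzero coordinate of $z$ would then be divisible by $a$, which is impossible. Hence $z=0$.

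Set $L=dR$ and
$$\Lambda=\Big\{(1-p)\delta_{-dLu}+p\,\delta_{dLu}\ :\ u\in\mathcal U,\ p\in\{0,\tfrac1n,\dots,1\}\Big\}.$$
This dictionary has at most $2d(n+1)$ members.

**Exact and unique representation.** Take $Q=2Lk|w|^2$. For $x\in\Gamma$ and $u\in\mathcal U$, the number $\langle u,x\rangle$ is a multiple of $1/(k|w|^2)$ in $[-L,L]$, so it is one of the $t_j$. Apply Lemma A.4 to the $2dQ$ functions
$$f_{u,j}(x)=dL\,|\langle u,x\rangle-r_j|.$$
Their average is $\frac12\sum_ue(\langle u,x\rangle)$. By (9), the set $E$ consists of the points whose projections onto all $u\in\mathcal U$ lie in $\{t_0,\dots,t_Q\}$. It contains $\Gamma$, and every $f_{u,j}$ is differentiable on it.

The measure $(\nabla f_{u,j})_\#\nu$ is the member of $\Lambda$ with direction $u$ and $p=\nu\{x:\langle u,x\rangle>r_j\}$. After merging repeated references, $\nu$ is therefore a barycenter of $\Lambda$. The weights have common denominator $2dQ=O(\varepsilon^{-2d})$.

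Any barycenter $\nu'$ for these weights is supported in $E$ and gives the same mass as $\nu$ to each halfspace $\{\langle u,x\rangle>r_j\}$. Hence $\nu'$ and $\nu$ have the same projection onto every $u\in\mathcal U$. The coordinate projections force $\nu'$ to be supported on $\Gamma$. The projection onto $Oe_1$ then gives $\nu'=\nu$. This proves part 1.

**Vertices of the cube.** For part 2, take $L=1$ and any $Q$, and let $\nu$ be any probability measure on $E=\{t_0,\dots,t_Q\}^d$. Apply Lemma A.4 to
$$f_{\mathbf j}(x)=\sum_{i=1}^d|x_i-r_{j_i}|,\qquad\mathbf j\in\{1,\dots,Q\}^d.$$
Their average is $\sum_ie(x_i)$, so (9) gives the hypotheses of the lemma.

Each $(\nabla f_{\mathbf j})_\#\nu$ is supported on $\{-1,1\}^d$ and records the masses of the $2^d$ orthants at $(r_{j_1},\dots,r_{j_d})$. The indicators of $\{t>r_j\}$ and $\{t<r_j\}$ span all functions on $\{t_0,\dots,t_Q\}$, so their products span all functions on $E$. The orthant masses therefore determine $\nu$, and $\nu$ is the unique barycenter. As $Q$ varies, these measures are dense in $\mathcal P([-1,1]^d)$. ∎

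## B Limitations

The dimension and base measure are fixed in our bounds, and we have not optimized the constants. The lower bound uses nonnegative weights, which are part of the definition of a barycenter. It covers targets with uniformly bi-Lipschitz transport maps, but classes with more smoothness or with product structure may admit smaller dictionaries. Our description of the extreme maps is exact for finitely supported targets and topological in general. Finally, Theorem 4.7 concerns representation. It makes no claim about the cost of computing general barycenters or about stability under noisy weights.
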